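\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ph}{\varphi}
\newcommand{\ox}{\bar x}
\newcommand{\hx}{\hat x}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Extragradient Newton Methods at Nonisolated Minimizers:\\ Quadratic Convergence without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.}
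At a nonisolated minimizer the Hessian is singular, and Newton-type methods usually retain fast convergence by regularizing or truncating it. We ask whether one can instead keep the Newton equation unchanged and move the point at which it is formed, as in the extragradient Newton framework of Phat and Tran. The answer depends on the curvature of the solution manifold. Under the Polyak--\L ojasiewicz (PL) inequality, we find a sharp condition under which $s$ gradient steps followed by an exact Newton step converge Q-quadratically from every nearby point. For a solution manifold of dimension $r$ and codimension $m$, this condition is generic if and only if $m\le sr+1$. We then treat every real analytic objective, with no genericity assumption. A randomized version of the method, started anywhere, almost surely converges R-quadratically whenever it accumulates at a PL minimizer, unless that minimizer lies on a straight line of stationary points. This exception cannot occur when the initial sublevel set is bounded.}

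\section{Introduction}

Newton's method for the problem
\begin{equation}\label{problem}
\text{minimize}\quad \ph(x)\quad\text{over } x\in\R^n
\end{equation}
moves from $x$ to $x+d$, where $d$ solves
\begin{equation}\label{newton}
\nabla^2\ph(x)\,d=-\nabla\ph(x).
\end{equation}
The classical proof of quadratic convergence needs an invertible Hessian at the solution. This fails whenever minimizers are not isolated, as happens in overparameterized models and in problems with continuous symmetries.

\medskip
In that setting, invertibility is replaced by the Polyak--\L ojasiewicz (PL) inequality or an equivalent error bound. These conditions do not rescue \eqref{newton}: Rebjock and Boumal \cite[Section 4]{RB} show that a Newton step taken near the solution set can land arbitrarily far from it. Fast convergence has been obtained by modifying the step. One can shift the Hessian \cite{LFQY,UY}, add a cubic term \cite{YZS,RB}, discard the small singular values \cite{Zeng}, or stop an iterative solver early \cite{RB2}. The recent methods in \cite{LW,ZLOM} also regularize. For the unmodified equation, the theory of Griewank \cite{Gr} and of Izmailov, Kurennoy and Solodov \cite{IKS} gives linear convergence to singular solutions along directions of $2$-regularity in the kernel of the Jacobian. It does not apply at a PL minimizer, where the third derivative vanishes on the kernel of the Hessian.

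\medskip
Phat and Tran \cite{PT} proposed a framework that avoids regularization. An \emph{approximate step} first produces a point $\hx^k$ with $\ph(\hx^k)\le\ph(x^k)$. Then \eqref{newton} is solved at $\hx^k$, provided that $\lambda_{\min}(\nabla^2\ph(\hx^k))\ge\zeta$ for a fixed $\zeta>0$. When the approximate step is a gradient step, they call the result the \emph{extragradient Newton method}. Their global theory allows nonisolated limits. Near such a limit, however, the eigenvalue test always fails, so the method becomes a gradient method and the guaranteed rate under the PL inequality is linear. This raises the following question.
\begin{quote}
\emph{Can the approximate step itself do the work of regularization, so that exact Newton steps converge quadratically to a nonisolated minimizer?}
\end{quote}

We show that it can. Let $S$ be the manifold of minimizers, with dimension $r$ and codimension $m$. Near $S$, the Hessian along tangent directions is, to first order, minus the shape operator of $S$ in the direction of the gradient. If this operator is invertible, it acts like a regularizing term of size $\|\nabla\ph\|$. The approximate step changes the direction of the gradient and can therefore make it invertible. Our results are as follows.
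\begin{itemize}
\item We identify a condition $(\mathrm C_s)$ under which $s$ gradient steps and one exact Newton step converge Q-quadratically from \emph{every} nearby point (Theorem~\ref{local}). If it fails, the method fails for almost every exponential reweighting of $\ph$ (Theorem~\ref{necessary}).
\item Condition $(\mathrm C_s)$ is generic if and only if $m\le sr+1$ (Theorem~\ref{threshold}). Thus one gradient step generically suffices up to codimension $r+1$. The corresponding condition for the classical method is impossible beyond codimension $2\log_2r+1$.
\item A globalized method with one random gradient step and one Hessian per iteration reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations, provided that some $(\mathrm C_s)$ holds at its limit (Theorem~\ref{globalE}). This requirement is generic in all dimensions.
\item For real analytic $\ph$, a random perturbation of the gradient step removes all genericity assumptions. The only remaining obstruction at a PL minimizer is a straight line of stationary points (Theorem~\ref{analytic}).
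\end{itemize}
These results concern the unmodified equation \eqref{newton} in exact arithmetic. We do not claim a better rate than regularized methods, which need no curvature.

\medskip
Section~\ref{sec:scheme} states the algorithm. Section~\ref{sec:PLK} proves global convergence and the basic curvature estimates. Section~\ref{sec:local} studies quadratic convergence with gradient steps, and Section~\ref{sec:threshold} determines how many such steps are needed. Section~\ref{sec:analytic} treats analytic functions, and Section~\ref{sec:end} lists open questions.

\section{General Scheme for Newton Methods without Regularization}\label{sec:scheme}

Throughout, $\ph\colon\R^n\to\R$ is $\mathcal C^4$-smooth. We write $\smin$ for the smallest singular value and $\mathbb S^r$ for the symmetric $r\times r$ matrices. The third derivative is a symmetric trilinear form, so $\nabla^3\ph(x)[z]$ is a matrix and $\nabla^3\ph(x)[z,z]$ is a vector. Positive constants $c,C$ may change from line to line. In statements about a run of the algorithm they may depend on the run, but not on the iteration index.

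\medskip
\noindent\rule{\linewidth}{0.6pt}\\
{\bf Algorithm 1} (globalized Newton method without regularization)

\noindent{\bf Input:} $x^0\in\R^n$, and $L>0$ with $\|\nabla^2\ph\|\le L$ on $\Omega:=\{x\mid\ph(x)\le\ph(x^0)\}$. Put $\zeta_k:=e^{-\sqrt k}$. For $k=0,1,\ldots$:

\smallskip\noindent{\bf Step 1} (approximate step). Put $g^k:=\nabla\ph(x^k)$ and stop if $g^k=0$. Use one of these rules for the whole run:
\begin{itemize}
\item[(E)] $\hx^k:=x^k-\lambda_kg^k$, with $\lambda_k$ independent and uniform in $[\frac1{4L},\frac1{2L}]$;
\item[(R)] $\hx^k:=x^k-\frac1{2L}\big(g^k+\frac12\|g^k\|u^k\big)$, with $u^k$ independent and uniform in the unit ball.
\end{itemize}
{\bf Step 2} (test). If
\begin{equation}\label{test}
\smin\big(\nabla^2\ph(\hx^k)\big)>\zeta_k\|\nabla\ph(\hx^k)\|,
\end{equation}
let $d^k$ solve \eqref{newton} at $\hx^k$.

\smallskip\noindent{\bf Step 3.} If \eqref{test} holds, $\|d^k\|\le\zeta_k$, and $\ph(\hx^k+d^k)\le\ph(\hx^k)$, \emph{accept} the Newton step and set $x^{k+1}:=\hx^k+d^k$. Otherwise set $x^{k+1}:=\hx^k$.\\
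\rule{\linewidth}{0.6pt}

\begin{Remark}[\bf on the scheme]
Rule (E) is the extragradient step of \cite{PT} with a random stepsize. The essential change is the test \eqref{test}, which admits indefinite Hessians and scales with the gradient. Since Step~1 already gives descent, no second gradient step is needed. The algorithm does not use the dimension of the solution set. Below, a \emph{run} means a run that does not stop.
\end{Remark}

\begin{Lemma}[\bf sufficient decrease]\label{descent}
Under either rule,
\[
\ph(x^{k+1})\le\ph(\hx^k)\le\ph(x^k)-\frac{3}{32L}\|g^k\|^2,\qquad
\|\hx^k-x^k\|\le\frac{3}{4L}\|g^k\|.
\]
\end{Lemma}
\begin{proof}
Write $x=x^k$ and $g=g^k$; by induction, $x\in\Omega$. We have $\hx^k=x-t_kh$ with $\frac1{4L}\le t_k\le\frac1{2L}$ and $\|h-g\|\le\frac12\|g\|$. This gives the second bound, and also $2\ip gh\ge\|h\|^2+\frac34\|g\|^2$. If $0<t\le1/L$ and $[x,x-th]\subset\Omega$, then
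\[
\ph(x-th)\le\ph(x)-t\ip gh+\tfrac t2\|h\|^2\le\ph(x)-\tfrac38t\|g\|^2<\ph(x).
\]
Since $-h$ is a descent direction, this strict inequality shows that the segment cannot leave $\Omega$ for $t\le1/L$. Taking $t=t_k$ and using Step~3 completes the proof.
\end{proof}

\section{Convergence under Polyak--\L ojasiewicz--Kurdyka Conditions}\label{sec:PLK}

The \emph{PLK condition} holds at $\ox$ if there are $\eta>0$ and a continuous concave function $\phi$ on $[0,\eta]$, with $\phi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
\[
\phi'\big(\ph(x)-\ph(\ox)\big)\|\nabla\ph(x)\|\ge1
\]
for all $x$ near $\ox$ with $0<\ph(x)-\ph(\ox)<\eta$. Real analytic functions satisfy it everywhere \cite{Loj}. The next proof is the standard finite-length argument; see \cite{AMA}.

\begin{Theorem}[\bf convergence of the iterates]\label{PLK}
If a run has an accumulation point $\ox$ at which the PLK condition holds, then $x^k\to\ox$ and $\nabla\ph(\ox)=0$.
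\end{Theorem}
\begin{proof}
By Lemma~\ref{descent}, $f_k:=\ph(x^k)-\ph(\ox)$ decreases strictly to $0$, and $g^k\to0$. Take any ball $B_\delta(\ox)$ on which the PLK inequality is valid. If $x^k$ lies in it and $f_k<\eta$, concavity gives $\phi(f_k)-\phi(f_{k+1})\ge\frac3{32L}\|g^k\|$. Hence
\[
\|x^{k+1}-x^k\|\le8\big(\phi(f_k)-\phi(f_{k+1})\big)+\zeta_k.
\]
Choose $k_0$ with $f_{k_0}<\eta$ and $\|x^{k_0}-\ox\|+8\phi(f_{k_0})+\sum_{k\ge k_0}\zeta_k<\delta$. By induction, all later iterates lie in $B_\delta(\ox)$. As $\delta$ can be arbitrarily small, $x^k\to\ox$.
\end{proof}

A local minimizer $\ox$ is a \emph{PL minimizer} if, for some $\mu>0$,
\[
\|\nabla\ph(x)\|^2\ge\mu\big(\ph(x)-\ph(\ox)\big)\quad\text{for all $x$ near $\ox$}.
\]
This is the PLK condition with exponent $1/2$. We use the following result from \cite[Theorem 2.16 and Corollary 2.17]{RB}; the analytic case is due to Feehan \cite{Fee}.

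\begin{Lemma}[\bf structure of PL minimizers]\label{MB}
Near a PL minimizer $\ox$, the local minimizers with value $\ph(\ox)$ form an embedded $\mathcal C^3$ submanifold $S$, which is analytic if $\ph$ is. At each $p\in S$ near $\ox$, the kernel of $H_p:=\nabla^2\ph(p)$ is the tangent space $T_p$, and $H_p$ is positive definite on the normal space $N_p$.
\end{Lemma}

Put $r:=\dim S$ and $m:=n-r$. If $r=0$, the classical theory applies. If $m=0$, then $\ph$ is locally constant and no run accumulates at $\ox$. \emph{From now on, PL minimizers are understood to have $r,m\ge1$.}

Let $\pi$ be the nearest-point projection onto $S$. For $x$ near $\ox$, write $x=p+y$ with $p=\pi(x)$ and $y\in N_p$, and put $\rho(x):=\|y\|$. Taylor expansion gives, uniformly near $\ox$,
\begin{equation}\label{basic}
\nabla\ph(x)=H_py+O(\rho(x)^2),\qquad \|\nabla\ph(x)\|\asymp\rho(x),\qquad \ph(x)-\ph(\ox)\asymp\rho(x)^2.
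\end{equation}
In particular, all stationary points near $\ox$ belong to $S$. For $\nu\in N_p$, the \emph{shape operator} $A_p(\nu)$ is the symmetric operator on $T_p$ defined by
\[
\ip{A_p(\nu)v}{v}=\ip{\gamma''(0)}{\nu},
\]
where $\gamma$ is any $\mathcal C^2$ curve in $S$ with $\gamma(0)=p$ and $\gamma'(0)=v$. It is linear in $\nu$.

\begin{Lemma}[\bf curvature controls the Hessian]\label{curv}
For $p\in S$ near $\ox$, $z\in\R^n$, and $v,v'\in T_p$,
\begin{equation}\label{third}
\nabla^3\ph(p)[z,v,v']=-\ip{A_p(H_pz)v}{v'}.
\end{equation}
Moreover, uniformly in $p$ and for small $z$,
\begin{equation}\label{sing}
\smin\big(\nabla^2\ph(p+z)\big)=\smin\big(A_p(H_pz)\big)+O(\|z\|^2).
\end{equation}
\end{Lemma}
\begin{proof}
Differentiating $\nabla\ph(\gamma(t))=0$ twice gives the familiar identity $\nabla^3\ph(p)[v,v]+H_p\gamma''(0)=0$. Pairing with $z$ and polarizing yields \eqref{third}. In the splitting $T_p\oplus N_p$ we therefore have
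\[
\nabla^2\ph(p+z)=\begin{pmatrix}E&B^\top\\B&D\end{pmatrix}
=V^\top\begin{pmatrix}E-B^\top D^{-1}B&0\\0&D\end{pmatrix}V,\qquad
V:=\begin{pmatrix}I&0\\D^{-1}B&I\end{pmatrix},
\]
where $E=-A_p(H_pz)+O(\|z\|^2)$, $B=O(\|z\|)$, and $D\succeq cI$. The Schur complement equals $-A_p(H_pz)+O(\|z\|^2)$. Its norm is $O(\|z\|)$, so it carries the smallest singular value of the block diagonal matrix. Multiplication by $V^\top$ and $V$ changes that value by a factor $1+O(\|z\|)$, which proves \eqref{sing}.
\end{proof}

\begin{Lemma}[\bf one Newton step]\label{step}
There are $c,C>0$ with the following property. Let $x$ be near $\ox$ and $\theta\in(0,1]$. Suppose that $\rho:=\rho(x)$ satisfies $0<\rho\le c\theta^2$ and $\smin(\nabla^2\ph(x))\ge\theta\rho$. Then the solution $d$ of \eqref{newton} satisfies
\[
\|d\|\le C\rho/\theta,\qquad \rho(x+d)\le C\rho^2/\theta^2,\qquad \ph(x+d)\le\ph(x).
\]
\end{Lemma}
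\begin{proof}
Expanding $\nabla\ph(p)=0$ at $x$ gives $\nabla^2\ph(x)(d+y)=O(\rho^2)$, and the first bound follows. Thus $d$ is small, and \eqref{newton} gives $\|\nabla\ph(x+d)\|\le C\|d\|^2$. By \eqref{basic} we obtain the second bound and $\ph(x+d)-\ph(\ox)\le C\rho^4/\theta^4$. The last quantity is at most $\ph(x)-\ph(\ox)$ when $\rho/\theta^2$ is small enough.
\end{proof}

The next result reduces fast convergence of Algorithm~1 to passing the test.

\begin{Proposition}[\bf effect of the test]\label{effect}
Suppose that a run accumulates at a PL minimizer $\ox$. Then $x^k\to\ox$. Putting $\rho_k:=\rho(x^k)$, the following hold for all large $k$.
\begin{itemize}
\item[\bf(i)] For some $q\in(0,1)$ and all $j\ge0$, $\rho_{k+j}\le Cq^j\rho_k$. Also $\|x^k-\ox\|\le C\rho_k/\zeta_k$.
\item[\bf(ii)] If \eqref{test} holds, then the Newton step is accepted and $\rho_{k+1}\le C\rho_k^2/\zeta_k^2$.
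\item[\bf(iii)] Let $s\ge1$. If, from some index on, \eqref{test} holds at least once in every $s$ consecutive iterations, then
\begin{equation}\label{rate}
\|x^{k+s}-\ox\|\le Ce^{3\sqrt k}\|x^k-\ox\|^2\quad\text{and}\quad \|x^k-\ox\|\le\exp\big(-c\,2^{k/s}\big).
\end{equation}
\end{itemize}
\end{Proposition}
\begin{proof}
Convergence follows from Theorem~\ref{PLK}. By Lemma~\ref{descent} and the PL inequality, $\ph(x^k)-\ph(\ox)$ eventually decreases by a fixed factor at each iteration. With \eqref{basic}, this gives the first part of (i). In particular, $\rho(\hx^k)\le C\rho_k=o(\zeta_k^2)$.

If \eqref{test} holds, Lemma~\ref{step} applies at $\hx^k$ with $\theta=c\zeta_k$. It gives $\|d^k\|\le C\rho_k/\zeta_k=o(\zeta_k)$ and proves (ii). In all cases $\|x^{k+1}-x^k\|\le C\rho_k/\zeta_k$. Summing and using $\zeta_{k+j}\ge\zeta_k\zeta_j$ proves the rest of (i).

For (iii), parts (i) and (ii) give $\rho_{k+s}\le C\rho_k^2/\zeta_k^2$, hence the first bound in \eqref{rate}. The numbers $w_k:=e^{4\sqrt k}\|x^k-\ox\|$ tend to $0$ by (i), and $w_{k+s}\le w_k^2$ for large $k$. This gives the second bound.
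\end{proof}

\section{Quadratic Convergence of Extragradient Newton Methods}\label{sec:local}

Let $\ox$ be a PL minimizer, and abbreviate $H:=H_{\ox}$, $A:=A_{\ox}$, $N:=N_{\ox}$.

\begin{Definition}[\bf Krylov curvature condition]
For an integer $s\ge0$, condition $(\mathrm C_s)$ holds at $\ox$ if, for every nonzero $w\in N$, the space
\[
K_s(w):=\operatorname{span}\{w,Hw,\ldots,H^sw\}
\]
contains a vector $\nu$ for which $A(\nu)$ is invertible.
\end{Definition}

The conditions become weaker as $s$ grows. For $s\ge m-1$, the space $K_s(w)$ is $H$-invariant and so contains an eigenvector. In that range, $(\mathrm C_s)$ says exactly that $A(w)$ is invertible for every eigenvector $w\in N$ of $H$.

For $\lambda\in\R^s$, let $G_\lambda(x)$ be the result of gradient steps with stepsizes $\lambda_1,\ldots,\lambda_s$ from $x$; for $s=0$ it is $x$. Put $\Pi_\lambda(t):=\prod_i(1-\lambda_it)$. A gradient step fixes $p\in S$ and has derivative $I-\lambda_iH_p$ there. Hence, for bounded $\lambda$,
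\begin{equation}\label{G}
G_\lambda(p+y)=p+\Pi_\lambda(H_p)y+O(\|y\|^2).
\end{equation}

\begin{Lemma}\label{poly}
Assume $(\mathrm C_s)$, and let $\Lambda\subset\R$ be a compact set with at least $r+1$ points. For each $x\notin S$ near $\ox$ there is a polynomial $P_x$ on $\R^s$ of degree at most $rs$ such that $\max_{\Lambda^s}|P_x|\ge c$ and
\[
\smin\big(\nabla^2\ph(G_\lambda(x))\big)\ge c\rho(x)|P_x(\lambda)|-C\rho(x)^2\quad\text{for all }\lambda\in\Lambda^s.
\]
The constants do not depend on $x$.
\end{Lemma}
\begin{proof}
Fix $w\in N\setminus\{0\}$. By $(\mathrm C_s)$, the homogeneous polynomial $(b_0,\ldots,b_s)\mapsto\det A(\sum_ib_iH^iw)$ is nonzero. It therefore vanishes on no open subset of the hyperplane $b_0=1$. The coefficient vectors of the polynomials $\Pi_\lambda$ fill a set with nonempty interior in this hyperplane, because simple real roots persist under perturbation. Thus $\lambda\mapsto\det A(\Pi_\lambda(H)w)$ is a nonzero polynomial. Its degree in each variable is at most $r$, so it does not vanish identically on $\Lambda^s$.

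For $x=p+y$, put $P_x(\lambda):=\det A_p\big(\Pi_\lambda(H_p)H_py/\|y\|\big)$. Continuity and compactness of the unit sphere of $N$ give $\max_{\Lambda^s}|P_x|\ge c$ near $\ox$. The remaining bound follows from \eqref{sing}, \eqref{G}, and the inequality $|\det M|\le\smin(M)\|M\|^{r-1}$.
\end{proof}

We first study a deterministic iteration with no safeguards. Fix a finite set $\Lambda\subset(0,1/\|H\|)$ with at least $r+1$ elements; $n$ elements always suffice. While $\nabla\ph(x^k)\ne0$, set
\begin{equation}\label{pure}
\hx^k:=G_\lambda(x^k),\qquad x^{k+1}:=\hx^k-\nabla^2\ph(\hx^k)^{-1}\nabla\ph(\hx^k),
\end{equation}
where $\lambda\in\Lambda^s$ maximizes $\smin(\nabla^2\ph(G_\lambda(x^k)))$. For $s=0$ this is the classical Newton method.

\begin{Theorem}[\bf Q-quadratic convergence from every nearby point]\label{local}
Suppose that $(\mathrm C_s)$ holds at a PL minimizer $\ox$. For every $x^0$ sufficiently close to $\ox$, iteration \eqref{pure} is well defined. It either stops in $S$ or converges to some $x^*\in S$ with
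\[
\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2,
\]
where $C$ does not depend on $x^0$.
\end{Theorem}
\begin{proof}
Let $x^k\notin S$ be near $\ox$. Lemma~\ref{poly} gives $\smin(\nabla^2\ph(\hx^k))\ge c\rho(x^k)$, so $\hx^k\notin S$. Also $\rho(\hx^k)\le C\rho(x^k)$ by \eqref{G}. Lemma~\ref{step}, with a fixed $\theta$, yields
\[
\|x^{k+1}-x^k\|\le C\rho(x^k),\qquad \rho(x^{k+1})\le C\rho(x^k)^2.
\]
If $x^0$ is close enough to $\ox$, induction shows that $\rho(x^k)$ at least halves at each step and that the iterates stay where these estimates hold. They converge to a point $x^*\in S$, and
\[
\|x^{k+1}-x^*\|\le C\rho(x^{k+1})\le C\rho(x^k)^2\le C\|x^k-x^*\|^2.\qedhere
\]
\end{proof}

For the converse, consider the reweighted objectives
\[
\ph_a(x):=e^{\ip a{x-\ox}}\big(\ph(x)-\ph(\ox)\big),\qquad a\in\R^n.
\]
By \eqref{basic}, each has $\ox$ as a PL minimizer, with the same $S$, $H$ and $A$. So $(\mathrm C_s)$ holds for all of them or for none.

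\begin{Theorem}[\bf necessity of the curvature condition]\label{necessary}
Suppose that $(\mathrm C_s)$ fails at $\ox$. For every $a$ outside a finite union of affine hyperplanes, there are $\delta>0$ and nonstationary points $x$ arbitrarily close to $\ox$ with the following property for the objective $\ph_a$. For every $\lambda\in\Lambda^s$, the Newton equation at $G_\lambda(x)$ has no solution of norm less than $\delta$.
\end{Theorem}
\begin{proof}
Let $w$ violate $(\mathrm C_s)$, and let $y\in N$ solve $Hy=w$. We use $x=\ox+ty$ with $t\downarrow0$. Fix $\lambda\in\Lambda^s$ and put $\hat y:=\Pi_\lambda(H)y\in N\setminus\{0\}$. Then $G_\lambda(x)=\ox+z$ with $z=t\hat y+O(t^2)$. Since $H\hat y\in K_s(w)$, there is a unit vector $v\in T_{\ox}$ with $A(H\hat y)v=0$.

Write $\mathcal D:=\nabla^3\ph_a(\ox)$ and $M:=\nabla^2\ph_a(\ox+z)$. Then
\[
M=H+\mathcal D[z]+O(t^2),\qquad \nabla\ph_a(\ox+z)=Hz+\tfrac12\mathcal D[z,z]+O(t^3).
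\]
Hence every solution $d$ of the Newton equation satisfies
\[
M(d+z)=\tfrac12t^2\mathcal D[\hat y,\hat y]+O(t^3).
\]
By \eqref{third}, $\mathcal D[\hat y,v]\in N$. Choose $v'\in N$ with $Hv'=-\mathcal D[\hat y,v]$, so that $M(v+tv')=O(t^2)$. Pairing the last display with $v+tv'$ gives
\[
C\|d+z\|\ge\tfrac12\big|\mathcal D[\hat y,\hat y,v]\big|-Ct.
\]
Finally, since $Hv=0$,
\begin{equation}\label{force}
\mathcal D[\hat y,\hat y,v]=\nabla^3\ph(\ox)[\hat y,\hat y,v]+\ip av\ip{H\hat y}{\hat y}.
\end{equation}
This is nonzero for $a$ outside one affine hyperplane. As $z\to0$ and $\Lambda^s$ is finite, the theorem follows.
\end{proof}

Iteration \eqref{pure} examines $|\Lambda|^s$ Hessians. Algorithm~1 examines only one per iteration, and it needs no knowledge of $s$, since a failed test simply leads to another gradient step. Its analysis uses the inequality of Brudnyi and Ganzburg \cite{BG}: if $P\ne0$ is a polynomial of degree at most $D$, with $D\ge1$, and $\omega$ is uniform on a convex body $K\subset\R^j$, then
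\begin{equation}\label{remez}
\mathbb P\big(|P(\omega)|\le t\max\nolimits_K|P|\big)\le4j\,t^{1/D}\quad\text{for all }t>0.
\end{equation}

\begin{Theorem}[\bf globalized extragradient Newton method]\label{globalE}
Use rule {\rm(E)} from any $x^0$, and let $s\ge1$. Almost surely, if the run accumulates at a PL minimizer $\ox$ satisfying $(\mathrm C_s)$, then $x^k\to\ox$ and \eqref{rate} holds for all large $k$.
\end{Theorem}
\begin{proof}
Fix a PL minimizer satisfying $(\mathrm C_s)$. Let $U$ be an open neighborhood of it on which \eqref{basic}, \eqref{G} and Lemma~\ref{poly} hold, with $\Lambda=[\frac1{4L},\frac1{2L}]$. Put $z^k:=G_{(\lambda_k,\ldots,\lambda_{k+s-1})}(x^k)$. Let $B_k$ be the event that
\[
x^k\in U\setminus S,\qquad \rho(x^k)\le\zeta_k,\qquad \smin\big(\nabla^2\ph(z^k)\big)\le\zeta_k\|\nabla\ph(z^k)\|.
\]
On $B_k$ we have $\|\nabla\ph(z^k)\|\le C\rho(x^k)$, so Lemma~\ref{poly} gives $|P_{x^k}(\lambda_k,\ldots,\lambda_{k+s-1})|\le C\zeta_k$. These stepsizes are independent of $x^k$. By \eqref{remez}, $\mathbb P(B_k)\le C\zeta_k^{1/(rs)}$, which is summable. Almost surely, only finitely many $B_k$ occur.

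Countably many such sets $U$ cover all PL minimizers satisfying $(\mathrm C_s)$. Discard the corresponding null events, and suppose that the run accumulates at such a minimizer, lying in $U$. By Proposition~\ref{effect}, the run converges to it and the first two conditions in $B_k$ hold for large $k$. So the third eventually fails. If \eqref{test} fails at iterations $k,\ldots,k+s-2$, then $\hx^{k+s-1}=z^k$, and \eqref{test} holds at iteration $k+s-1$ because $\zeta_{k+s-1}\le\zeta_k$. Proposition~\ref{effect}(iii) completes the proof.
\end{proof}

\section{The Number of Gradient Steps}\label{sec:threshold}

Condition $(\mathrm C_s)$ depends only on the restriction of $H$ to $N\cong\R^m$ and on $A$, an element of the space $\mathcal A$ of linear maps $\R^m\to\mathbb S^r$. Every such pair with $H\succ0$ occurs. Indeed, take $\ph=\frac12\ip{HF}F$ on $\R^r\times\R^m$, where $F_i(v,w)=w_i-\frac12\ip{A(e_i)v}v$.

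We count dimensions of semialgebraic sets, using that dimension is subadditive over fibers and does not increase under projection. For $\ell=1$, the following bound is contained in the work of Waterhouse \cite{Wat}.

\begin{Lemma}[\bf singular families of symmetric matrices]\label{codim}
The tuples $(A_0,\ldots,A_\ell)\in(\mathbb S^r)^{\ell+1}$ whose span contains no invertible matrix form a set of codimension at least $\ell r+1$.
\end{Lemma}
\begin{proof}
Let $j<r$ be the largest rank in the span. It is attained by some $A_0+\sum_{i\ge1}b_iA_i$ with $b_i\in\{0,\ldots,r\}$, because minors have degree at most $r$. Up to finitely many linear changes of variables, we may thus assume that $A_0$ has rank $j$. Singularity of $A_0$ costs codimension at least one. It suffices to show that, for each such $A_0$, the set
\[
\mathcal M:=\{E\in\mathbb S^r\mid \operatorname{rank}(A_0+tE)\le j\text{ for all }t\}
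\]
has codimension at least $r$, since $A_1,\ldots,A_\ell\in\mathcal M$.

Choose a basis in which
\[
A_0=\begin{pmatrix}B&0\\0&0\end{pmatrix},\qquad E=\begin{pmatrix}Y&Q\\Q^\top&R\end{pmatrix},
\]
with $B\in\mathbb S^j$ invertible. For $E\in\mathcal M$ and small $t$, the Schur complement $tR-t^2Q^\top(B+tY)^{-1}Q$ vanishes. Hence $R=0$, which imposes at least $r-j$ conditions. This settles the case $j=0$.

For $j\ge1$, let $b$ be the first column of $Q$, and put $u:=B^{-1}b$ and $X:=B^{-1}Y$. Expanding $b^\top(B+tY)^{-1}b=0$ gives $\ip{Bu}{X^hu}=0$ for all $h\ge0$. The operator $X$ is self-adjoint for the form $B$. Therefore $K:=\operatorname{span}\{X^hu\mid h\ge0\}$ is totally isotropic for $B$, contains $u$, and satisfies $YK\subset BK$.

Put $i:=\dim K$. The totally isotropic $i$-dimensional subspaces form a set of dimension $i(j-i)-i(i+1)/2$. For fixed $K$, the requirement $u\in K$ imposes $j-i$ linear conditions on $b$. The requirement $YK\subset BK$ says that the form $Y$ vanishes on $K\times(BK)^\perp$, where $(BK)^\perp\supset K$ has dimension $j-i$. This imposes $i(i+1)/2+i(j-2i)$ linear conditions on $Y$. The admissible pairs $(Y,b)$ thus have codimension at least
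\[
(j-i)+\Big[\frac{i(i+1)}2+i(j-2i)\Big]-\Big[i(j-i)-\frac{i(i+1)}2\Big]=j.
\]
Together with $R=0$, this gives codimension at least $r$.
\end{proof}

\begin{Theorem}[\bf sharp dimension threshold]\label{threshold}
Let $H\in\mathbb S^m$ be positive definite with distinct eigenvalues, and let $\mathcal B\subset\mathcal A$ be the set of maps for which $(\mathrm C_s)$ fails.
\begin{itemize}
\item[\bf(i)] If $m\le sr+1$, then $\mathcal B$ is closed and has measure zero.
\item[\bf(ii)] If $m\ge sr+2$, then $\mathcal B$ has nonempty interior.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) Closedness follows from compactness of the unit sphere. The unit vectors $w$ with exactly $j$ nonzero coordinates in an eigenbasis of $H$ form a set of dimension $j-1$. For such $w$, the Vandermonde determinant shows that $w,\ldots,H^\ell w$ is a basis of $K_s(w)$, where $\ell=\min\{j-1,s\}$. So $A\mapsto(A(w),\ldots,A(H^\ell w))$ is a linear surjection onto $(\mathbb S^r)^{\ell+1}$. By Lemma~\ref{codim}, the maps for which some such $w$ violates $(\mathrm C_s)$ have codimension at least
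\[
\ell r+1-(j-1).
\]
This is positive if $\ell=j-1$, since $r\ge1$. It is also positive if $\ell=s$, since $j-1\le m-1\le sr$.

(ii) Choose $w$ so that $w_i:=H^iw$, $0\le i<m$, is a basis. Let $\xi$ and $\chi$ be the coordinate functionals of $w_{m-1}$ and $w_s$ in this basis, and put $\xi_j:=\xi\circ H^j$. Then $\xi_j(w_i)=0$ for $i+j\le m-2$, and $\xi_j(w_i)=1$ for $i+j=m-1$. In particular, $\xi_0,\ldots,\xi_{m-1}$ are linearly independent.

Define $A^*(\nu)\in\mathbb S^r$ to have leading block $\chi(\nu)I_{r-1}$, and last row and column
\[
\big(\xi_0(\nu),\,\xi_s(\nu),\,\ldots,\,\xi_{(r-1)s}(\nu)\big).
\]
Consider the following system in the unknowns $(w',v')$:
\begin{equation}\label{system}
A(H^iw')\,v'=0,\qquad i=0,\ldots,s.
\end{equation}
Since $sr\le m-2$, the pair $(w,e_r)$ solves it for $A=A^*$. Differentiate at this solution in a direction $(\dot w,\dot v)$ with $\dot v_r=0$. Component $h\in\{1,\ldots,r\}$ of equation $i$ has derivative $\xi_{(h-1)s+i}(\dot w)$, with the additional term $\dot v_h$ exactly when $i=s$ and $h<r$. The components without an additional term are the independent functionals $\xi_0,\ldots,\xi_{sr}$. Each other component contains its own free variable $\dot v_h$. The derivative is therefore surjective.

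By the implicit function theorem, \eqref{system} has a solution with $w'\ne0$ and $v'\ne0$ for every $A$ near $A^*$. Then $A(\nu)v'=0$ for all $\nu\in K_s(w')$, so $A\in\mathcal B$.
\end{proof}

\begin{Remark}[\bf what the gradient step gains]
Condition $(\mathrm C_0)$ requires $A(\nu)$ to be invertible for every $\nu\ne0$. By the theorem of Adams, Lax and Phillips \cite{ALP}, this forces $m=1$ for odd $r$, and $m\le\varrho(r/2)+1\le2\log_2r+1$ for even $r$, where $\varrho$ is the Radon--Hurwitz number. Consider the range
\[
2\log_2r+1<m\le r+1.
\]
There Theorem~\ref{necessary} applies to the classical Newton method for \emph{every} geometry. Theorem~\ref{local} applies with one gradient step for \emph{almost every} geometry.

The failure in Theorem~\ref{threshold}(ii) is not caused by restricting the stepsizes to a finite set. The null vector $v'$ is common to all of $K_s(w')$. By \eqref{force}, a large multiple $a$ of $v'$ defeats all $\lambda\in[0,1/(2\|H\|)]^s$ at once.
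\end{Remark}

\begin{Corollary}[\bf overparameterized least squares]
Let $n>m$, $D\ge2$, and $m\le s(n-m)+1$; for $s=1$ this reads $n\ge2m-1$. For almost every polynomial map $F\colon\R^n\to\R^m$ of degree at most $D$, every zero of $F$ is a PL minimizer of $\ph=\frac12\|F\|^2$, and $(\mathrm C_s)$ holds at almost every zero.
\end{Corollary}
\begin{proof}
A zero $p$ at which $J:=F'(p)$ is surjective is a PL minimizer. There $H_p=J^\top J$, and $A_p(J^\top\eta)$ is the restriction of the form $-\sum_i\eta_i\nabla^2F_i(p)$ to $\ker J$. Write $F=F_0-b$, where $F_0$ has no constant term.

For fixed $p$, the first two derivatives of $F_0$ at $p$ depend linearly and surjectively on $F_0$. For almost every $J$, the matrix $J^\top J$ has $m$ distinct positive eigenvalues. Theorem~\ref{threshold}(i) then shows that $F_0-F_0(p)$ satisfies $(\mathrm C_s)$ at $p$ for almost every $F_0$. By Fubini's theorem, for almost every $F_0$ this holds at almost every $p\in\R^n$. By Sard's theorem and the coarea formula, almost every $b$ is a regular value whose fiber meets the exceptional set in a set of zero $(n-m)$-dimensional measure.
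\end{proof}

\section{Convergence Analysis under Analyticity}\label{sec:analytic}

Gradient steps only explore Krylov spaces, whereas rule (R) explores all normal directions. The relevant quantity is then
\[
\kappa(p):=\max\big\{\smin(A_p(\nu))\mid\nu\in N_p,\ \|\nu\|=1\big\},
\]
which is locally Lipschitz on $S$. Call $p$ \emph{curved} if $\kappa(p)>0$, and \emph{degenerate} otherwise. The next proposition is a form of the classical fact that fibers of a Gauss map are affine; see \cite{FP}.

\begin{Proposition}[\bf degenerate solution manifolds contain lines]\label{lines}
Let $\ph$ be real analytic on $\R^n$, and let $\ox$ be a PL minimizer. If $\kappa=0$ on a neighborhood of $\ox$ in $S$, then $\nabla\ph$ vanishes on a straight line through $\ox$.
\end{Proposition}
\begin{proof}
On the $n$-dimensional normal bundle of this neighborhood, consider $\Gamma(p,\nu):=\nu$. The kernel of $d\Gamma$ is isomorphic to $\ker A_p(\nu)$, so $\Gamma$ has rank less than $n$ everywhere. Its rank is locally constant on a dense open set. Take $(p_0,\nu_0)$ in that set, with rank $j<n$. Locally, $\Gamma$ is a submersion with connected fibers onto a $j$-dimensional submanifold $V\subset\R^n$.

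The function $h(p,\nu):=\ip p\nu$ has differential $\ip p{d\nu}$, because $\nu$ is normal to $S$. Thus $h$ is constant on fibers, and $h=\tilde h\circ\Gamma$ for a smooth function $\tilde h$ on $V$. For every $(p,\nu_0)$ in the fiber over $\nu_0$, it follows that
\[
\ip p\xi=d\tilde h(\nu_0)\xi\quad\text{for all }\xi\in T_{\nu_0}V.
\]
These points $p$ form an $(n-j)$-dimensional manifold inside an affine space of dimension $n-j$, hence an open subset of that space. So $S$ contains a segment through $p_0$. By analyticity, $\nabla\ph$ vanishes on the whole line. Let $p_0\to\ox$ and pass to a convergent subsequence of unit directions.
\end{proof}

\begin{Theorem}[\bf quadratic convergence for analytic functions]\label{analytic}
Let $\ph$ be real analytic on $\R^n$, and use rule {\rm(R)} from any $x^0$. Almost surely, if the run accumulates at a PL minimizer $\ox$, then $x^k\to\ox$ and at least one of the following holds.
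\begin{itemize}
\item[\bf(i)] There is a straight line through $\ox$ consisting of stationary points.
\item[\bf(ii)] The Newton step is accepted at every sufficiently late iteration, and for all large $k$,
\[
\|x^{k+1}-\ox\|\le Ce^{3\sqrt k}\|x^k-\ox\|^2,\qquad \|x^k-\ox\|\le\exp(-c\,2^k).
\]
\end{itemize}
If $\Omega$ is bounded, then every run converges to a stationary point and {\rm(i)} cannot occur.
\end{Theorem}
\begin{proof}
Convergence, including the assertion for bounded $\Omega$, follows from Theorem~\ref{PLK}. A line as in (i) would lie in $\Omega$, since $\ph$ is constant on it. The dichotomy follows from three claims.

\medskip\noindent{\bf Claim 1:} \emph{Almost surely, if the limit is a curved PL minimizer, then {\rm(ii)} holds.}

\smallskip
Let $U$ be a small open neighborhood of a curved PL minimizer. For $x=p+y\in U\setminus S$, put $\rho:=\|y\|$ and $g:=\nabla\ph(x)$. Rule (R) produces the point $p+z(u)$, where
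\[
z(u):=y-\frac{g}{2L}-\frac{\|g\|}{4L}\,u=O(\rho).
\]
The polynomial $P_x(u):=\det A_p(H_pz(u)/\rho)$ has homogeneous part of degree $r$ equal to
\[
\Big(-\frac{\|g\|}{4L\rho}\Big)^r\det A_p(H_pu).
\]
We have $\|g\|\asymp\rho$, $\kappa(p)\ge c$, and $H_p\succeq cI$ on $N_p$. So the maximum modulus of this part on the unit ball is bounded below. By equivalence of norms on polynomials of degree at most $r$, so is that of $P_x$. Moreover, \eqref{sing} gives
\[
\smin\big(\nabla^2\ph(p+z(u))\big)\ge c\rho|P_x(u)|-C\rho^2.
\]
By \eqref{remez}, the probability that $x^k\in U\setminus S$, $\rho(x^k)\le\zeta_k$, and \eqref{test} fails is at most $C\zeta_k^{1/r}$. This is summable. Cover all curved PL minimizers by countably many such sets $U$. The Borel--Cantelli lemma and Proposition~\ref{effect} prove the claim.

\medskip\noindent{\bf Claim 2:} \emph{If the limit $\ox$ is a degenerate PL minimizer, then $x^{k+1}=\hx^k$ for all large $k$.}

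\smallskip
Write $\hx^k=p+y$. Since $\kappa(\ox)=0$, we have $\kappa(p)\le C\|p-\ox\|$. By \eqref{sing} and \eqref{basic},
\[
\smin\big(\nabla^2\ph(\hx^k)\big)\le\kappa(p)\|H_py\|+C\|y\|^2\le C\|\hx^k-\ox\|\,\|\nabla\ph(\hx^k)\|.
\]
Proposition~\ref{effect}(i) gives $\|\hx^k-\ox\|\le C\rho_k/\zeta_k=o(\zeta_k)$. Hence \eqref{test} eventually fails.

\medskip\noindent{\bf Claim 3:} \emph{Almost surely, the limit is not a degenerate PL minimizer for which {\rm(i)} fails.}

\smallskip
Fix such a minimizer. Choose a connected analytic coordinate patch of $S$ around it, with analytic orthonormal tangent and normal frames, and a tubular neighborhood $U$ of this patch. In these frames, $\det A_p(\nu)$ is a polynomial in the coordinates of $\nu$, with coefficients analytic in $p$. By Proposition~\ref{lines}, some coefficient $h$ is not identically zero.

Every degenerate point of the patch is a zero of $h$ of finite order. Some partial derivative $\partial^\alpha h$, possibly $h$ itself, therefore vanishes at that point and has nonzero gradient there. Countably many sets $U$ cover all the minimizers in the claim. Consequently, it suffices to fix one function $\psi:=(\partial^\alpha h)\circ\pi$ on one set $U$ and prove the following: almost surely, the run does not converge to a degenerate point $\ox\in S\cap U$ with $\psi(\ox)=0$ and $\nabla\psi(\ox)\ne0$.

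When $x^k\in U$ and $\nabla\psi(x^k)\ne0$, put
\[
v^k:=\pm\nabla\psi(x^k)/\|\nabla\psi(x^k)\|,
\]
with the sign of $\psi(x^k)$, taking $+$ if that value is zero. In all other cases, let $v^k$ be a fixed unit vector. The vector $v^k$ is determined by $u^0,\ldots,u^{k-1}$. By rotational invariance, the events
\[
E_k:=\{\ip{v^k}{u^k}\le-1/2\}
\]
are independent and have the same positive probability. Almost surely, for every $J$, there are arbitrarily large $k$ for which $E_k,\ldots,E_{k+J-1}$ all occur.

Suppose that such a run converges to a point $\ox$ as above. By Claim~2, eventually $x^{k+1}=\hx^k$. Since $\psi=\psi\circ\pi$, we have $\nabla\psi(p)\in T_p$ on $S$. Thus \eqref{basic} gives $\ip{\nabla\psi(x^k)}{g^k}=O(\rho_k^2)$, and
\[
\psi(x^{k+1})=\psi(x^k)-\frac{\|g^k\|}{4L}\ip{\nabla\psi(x^k)}{u^k}+O(\rho_k^2).
\]
For large $k$, the event $E_k$ therefore implies $|\psi(x^{k+1})|\ge|\psi(x^k)|+c\rho_k$. If $E_k,\ldots,E_{k+J-1}$ all occur, then $|\psi(x^{k+J})|\ge c\rho_k$. On the other hand, no Newton steps are taken, so Proposition~\ref{effect}(i) gives
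\[
|\psi(x^{k+J})|\le C\|x^{k+J}-\ox\|\le C\sum_{j\ge J}\rho_{k+j}\le Cq^J\rho_k.
\]
The constants are independent of $k$ and $J$, and $\rho_k>0$. For large $J$ this is a contradiction. This proves Claim~3 and the theorem.
\end{proof}

Two examples show the roles of the line and of the random direction.

\begin{Example}[\bf a line is a real obstruction]
The minimizers of $\ph(x)=e^{x_1}x_2^2$ form the line $x_2=0$, and all of them are PL minimizers. Off this line, the Hessian is invertible and its first column equals the gradient. The Newton direction is therefore $(-1,0)$ at every nonstationary point. Whatever the approximate step and the step length, a move in the Newton direction does not change the distance to the solution set.
\end{Example}

\begin{Example}[\bf gradient steps alone do not cover all analytic functions]
The minimizers of $\ph(x)=(x_1^2+x_2^2-1)^2+x_3^2$ form a circle. At each of them, $e_3$ is a normal eigenvector of the Hessian and $A(e_3)=0$, so every $(\mathrm C_s)$ fails. The cylinder $x_1^2+x_2^2=1$ is invariant under gradient steps, and the Hessian is singular on it. Started on the cylinder but off the circle, rule (E) never passes the test and converges only linearly. The sublevel sets are bounded, so Theorem~\ref{analytic} applies to rule (R).
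\end{Example}

\section{Concluding Remarks and Further Research}\label{sec:end}

At a nonisolated PL minimizer, an approximate step can replace Hessian regularization by exposing the curvature of the solution manifold. Generically, $\lceil(m-1)/r\rceil$ gradient steps per Newton step give Q-quadratic convergence from every nearby point, and this number is sharp. For analytic objectives, one randomly perturbed gradient step per iteration gives R-quadratic convergence unless the limit lies on a line of stationary points.

\medskip
Several questions remain. We have not shown that Algorithm~1 avoids saddle points. When $m>r+1$, Theorem~\ref{globalE} gives a multistep rate, and we do not know whether typical runs eventually accept every Newton step. It would also be useful to know whether exact Newton steps can improve the sublinear rates at nonisolated minimizers whose \L ojasiewicz exponent exceeds $1/2$.

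\end{document}
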